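# The Cost of Computing Gaussian Copula Correlation Matrices with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DoPinG estimator of Wang, Fazayeli, Chatterjee and Banerjee starts from Kendall's tau or Spearman's rho, computed for each pair of variables on the samples where both are observed. With complete data, the Spearman matrix is one matrix product. With missing values, each pair is ranked afresh, which takes order $np^2$ operations. We ask whether this can be avoided on data that follow the model. First, up to factors $n^{o(1)}$ and the cost of a matrix product, the computation is equally hard for all non-paranormal distributions with bounded precision matrix and all constant missing rates in $(0,1)$. Adversarial missingness is no harder. Second, an algorithm for any one of these models solves several worst-case problems in the same time, including evaluating sparse cubic forms at many points and counting tetrahedra in hypergraphs. Both results are unconditional reductions. Third, the difficulty lies in exactness: $2K+1$ matrix products reproduce the Spearman matrix to within $O(1/K)$ times its statistical error rate.

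## 1 Introduction

Rank correlations allow sparse precision estimators designed for Gaussian data to be used for non-paranormal distributions [17, 22]. Wang et al. [21] extended this approach to values missing completely at random (MCAR). Their DoPinG estimator computes rank correlations on pairwise complete samples, applies a sine transform, and passes the result to CLIME [9]. They favor CLIME partly because it can be solved by parallel matrix multiplication.

The first step does not have this form. The Spearman coefficient of [21] ranks a variable only among the samples in which its partner is observed, so the ranks change from pair to pair. Treating the pairs separately costs $np^2$ operations, up to logarithms. The same holds for Kendall's tau, using Knight's algorithm [15], and the lack of a matrix formula in that case has been noted in [18]. Faster procedures change the estimator, by subsampling [7] or by assuming block structure [20]. We know of no hardness result for these matrices on data from a statistical model.

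In this paper, we ask whether the first step of DoPinG can be as cheap as a matrix product. A worst-case analysis would not settle this, since an algorithm might exploit the random mask, the Gaussian copula or the sparse graph. We show that none of these helps, even if the algorithm knows the true distribution.

1. An exact algorithm for one model gives one for every other model and every missingness mechanism (Theorem 1). For Kendall's tau, this includes complete data.
2. Such an algorithm computes arbitrary *lookup products*, which are matrix products with indirect addressing (Theorems 2 and 3). A polynomial saving over $np^2$ would therefore beat term-by-term evaluation of sparse cubic forms. Matching the complete-data speed of Spearman's rho would solve Max-3-SAT on $v$ variables in time $2^{0.843v}$. The best bound we know is $2^{0.9601v}$ [23].
3. With $2K+1$ matrix products, the Spearman matrix can be approximated within $O\big(\frac{1}{K(1-\delta)}\sqrt{\log(np)/n}\big)$, where $\delta$ is the missing rate (Theorem 4). Subsampling at the same cost gains only a factor $\sqrt K$.

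We do not prove an unconditional lower bound on running time. Nor do we assume the hyperclique or arithmetic progression hypotheses [16, 11], which were recently refuted [2, 10, 12].

Our analysis builds on random self-reduction of low-degree polynomials [6]. The closest earlier result is the worst-case to average-case reduction for counting cliques in random hypergraphs [8]; see also [14]. Lemma 3.1 is a form of local correction on the Boolean cube, as studied in [5, 4]. Those works randomize bits, which suffices for the mask. Here the orderings must also be random, and the columns must have a prescribed dependence.

Section 2 defines the matrices and the approximation algorithm. Section 3 contains the theorems and proofs, Section 4 draws consequences, and Section 5 concludes.

## 2 Rank Correlation Matrices with Missing Values

A *model* $(f,\Sigma,\delta)$ generates $n$ independent rows $x_i\in\mathbb R^p$ with $(f_1(x_{i1}),\dots,f_p(x_{ip}))\sim N(0,\Sigma)$. The $f_j$ are increasing bijections onto $\mathbb R$, and $\Sigma$ is a correlation matrix. Each entry is independently replaced by the symbol $*$ with probability $\delta$. We set $b_{ij}=1$ if $x_{ij}$ is observed and $b_{ij}=0$ otherwise.

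Throughout, $2\le p\le n^{O(1)}$ and $\Sigma\succeq \mathbf I/M$ for a constant $M\ge1$. The latter follows from the condition $\|\Sigma^{-1}\|_{L_1}\le M$ used in [21]. For a pair $j\ne k$, write
$$\beta_i=b_{ij}b_{ik},\qquad n_{jk}=\sum_i\beta_i,\qquad \sigma_j(i,s)=\operatorname{sign}(x_{ij}-x_{sj}).$$
Correlations are set to zero when $n_{jk}\le1$.

### 2.1 Kendall's tau with missing values

The pairwise complete coefficient is
$$\hat\tau_{jk}=\frac{N^\tau_{jk}}{n_{jk}(n_{jk}-1)},\qquad N^\tau_{jk}=\sum_{i,s}\beta_i\beta_s\,\sigma_j(i,s)\sigma_k(i,s). \tag{1}$$

### 2.2 Spearman's rho with missing values

Let $r_i^j$ be the rank of $x_{ij}$ among the rows with $\beta_i=1$, and put $W_{jk}=\sum_i\beta_ir_i^jr_i^k$. The centered rank is $\frac12\sum_s\beta_s\sigma_j(i,s)$, so
$$\hat\rho_{jk}=\frac{12W_{jk}-3n_{jk}(n_{jk}+1)^2}{n_{jk}^3-n_{jk}}=\frac{3N^\rho_{jk}}{n_{jk}^3-n_{jk}}, \tag{2}$$
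where
$$N^\rho_{jk}=\sum_{i,s,t}\beta_i\beta_s\beta_t\,\sigma_j(i,s)\sigma_k(i,t). \tag{3}$$

The counts $n_{jk}$ form one matrix product. Given these counts, either correlation to accuracy $n^{-3}$ determines its integer numerator by rounding. We therefore take exact computation to mean computing the off-diagonal entries of $N^\tau$ or $N^\rho$.

### 2.3 A plug-in estimate from matrix products

Let $q=1-\delta$. The following algorithm ranks each column once and then corrects the ranks in bins. It uses $2K+1$ products of a $p\times n$ matrix with an $n\times p$ matrix.

**Algorithm 1** (input: the data, $\delta$, and an integer $K$)

1. Let $a_{ij}$ be $q$ times the rank of $x_{ij}$ among the $n_j$ observed entries of column $j$. Set $a_{ij}=0$ if the entry is missing.
2. Cut these $n_j$ entries, in increasing order, into $K$ consecutive bins of size at most $\lceil n_j/K\rceil$. Let $H^l_{ij}$ indicate that row $i$ lies in bin $l$ of column $j$.
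3. Compute $a^Ta$, and compute $P^l=(H^l)^Tb$ and $Q^l=(H^l)^Ta$ for $l\le K$.
4. Set $E^l_{jk}=\sum_{l'<l}(P^{l'}_{jk}-qP^{l'}_{jj})$ and $D_{jk}=\sum_lE^l_{jk}Q^l_{jk}$.
5. Obtain $\tilde\rho$ from (2), using $n_{jk}=\sum_lP^l_{jk}$ and replacing $W$ by $\tilde W=a^Ta+D+D^T$.
6. Pass to CLIME the matrix $\tilde S$ with unit diagonal and $\tilde S_{jk}=2\sin(\pi\tilde\rho_{jk}/6)$.

## 3 Theoretical Analysis

We use a word RAM with $O(\log n)$-bit words and additional real registers. Real arithmetic, comparisons, uniform and Gaussian draws, and evaluations of $\Phi$, $f_j^{\pm1}$ and the densities involved take unit time. An algorithm may be tailored to its model, so matrices that depend only on $\Sigma$ are precomputed. Running times of reductions are expected times.

*With high probability* (w.h.p.) means with failure probability at most $n^{-c}$ for some constant $c>0$. This notion is preserved by a union bound over $n^{o(1)}$ calls to an algorithm.

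A *Spearman solver* is an algorithm that computes $N^\rho$ in time $T$, w.h.p., under one model with $\min(\delta,1-\delta)\ge n^{-o(1)}$. A *Kendall solver* is defined in the same way, except that $\delta=0$ is also allowed. Let $T_{\rm mm}\ge np+p^2$ bound the time for matrix products of shapes $p\times n\times p$ and $n\times p\times p$. We write
$$T^*=n^{o(1)}(T+T_{\rm mm}).$$

Below, $N$ denotes either numerator. Each term in (1) or (3) is an integer, depends on at most six entries, and vanishes if one of those entries is missing. The following lemma uses the first two properties to change the law of the input.

**Lemma 3.1** *Let $\xi$ be an $n\times p$ array with independent entries $\xi_e\sim\nu_e$ on $\mathbb R\cup\{*\}$. Let $\mu_e$ be probability measures with $\nu_e\le\Lambda\mu_e$. Then $N(\xi)$ can be recovered exactly from the values of $N$ at $O((\Lambda+\log n)^7)$ random arrays, each of which has law $\bigotimes_e\mu_e$. If $\mu_e$ can be sampled and $d\nu_e/d\mu_e$ evaluated in constant time, the additional work is $(np+p^2)(\Lambda+\log n)^{O(1)}$.*

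*Proof:* Fix a prime $\ell\ge2\Lambda$ and write $\mu_e=\frac1\ell\nu_e+(1-\frac1\ell)\nu'_e$. The probability measure $\nu'_e$ can be sampled by rejection from $\mu_e$, with acceptance probability at least $1/2$. Independently for each $e$, draw $\xi'_e\sim\nu'_e$ and a uniform vector $z_e\in\mathbb F_\ell^7$.

For each line $L$ through the origin of $\mathbb F_\ell^7$, set $\xi^L_e=\xi_e$ if $z_e\perp L$, and $\xi^L_e=\xi'_e$ otherwise. The events $z_e\perp L$ are independent and have probability $1/\ell$. Hence $\xi^L$ has law $\bigotimes_e\mu_e$. We claim that
$$\sum_LN(\xi^L)\equiv N(\xi)\pmod \ell. \tag{4}$$

Given $\xi$ and $\xi'$, each entry of $N(\xi^L)$ is an integer polynomial of degree at most six in the indicators $\mathbf 1\{z_e\perp L\}$. Its value when all the indicators equal one is the corresponding entry of $N(\xi)$. A monomial equals one exactly when $L$ is orthogonal to at most six given vectors. These lines fill a subspace of some dimension $r\ge1$, so their number is $1+\ell+\dots+\ell^{r-1}\equiv1 \pmod\ell$. This proves (4).

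Apply (4) to all primes in $(y,2y]$, where $y=2\Lambda+4\log n$. Their product is $e^{(1+o(1))y}>2n^3+1$, while $|N_{jk}|\le n^3$. Chinese remaindering recovers $N(\xi)$. There are at most $y$ primes, each with $O(y^6)$ lines. ∎

### 3.1 Changing the Model

Call an input *smooth* if its values are independent and have known densities on $[0,1]$ bounded by $n^{o(1)}$. Its mask may be chosen in any way, even after seeing the values.

**Theorem 1** *Given a Kendall or Spearman solver, the same statistic can be computed in time $T^*$, w.h.p.,*

*(a) on every smooth input;*

*(b) on a sample from any given non-paranormal distribution $(f',\Sigma')$ with $\Sigma'\succeq\mathbf I/M$, under any missingness mechanism.*

*Proof:* Let $(f,\Sigma,\delta)$ be the model of the solver. We prove (a) in three steps, first assuming $\delta>0$.

*Step 1: an independent mask.* Condition on the values $x$ and the mask. Apply Lemma 3.1 with $\nu_e$ the point mass at the given entry and $\mu_e$ uniform on $\{x_e,*\}$. This uses the underlying values, including masked ones; an input with a mask that depends on the values is therefore understood to supply both $x$ and $b$. In each resulting array, the mask is MCAR with rate $1/2$ and is independent of $x$. If the original mask is already independent of the values, we simply condition on it and need only the observed entries. In either case it suffices to treat an array $\xi$ whose entries are independent, with known laws whose continuous parts have density at most $n^{o(1)}$ on $[0,1]$.

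*Step 2: removing extreme means.* Let $R=\lceil\sqrt{\log n}\rceil$ and $\theta=(\log n)^{1/3}$. Draw independent arrays $Y^1,\dots,Y^R$, each with $n$ independent rows from $N(0,\Sigma-\mathbf I/M)$. This takes $R$ matrix products. Call an entry $e$ *$r$-bad* if $|Y^r_e|>\theta$.

For a fixed term of $N$, the probability that it involves an $r$-bad entry for every $r$ is at most
$$\big(12e^{-\theta^2/2}\big)^R=\exp\big(-\Omega((\log n)^{7/6})\big).$$
There are at most $n^3p^2$ terms. So w.h.p. every term has a nonempty set $\mathcal G$ of indices $r$ for which none of its entries is $r$-bad.

For nonempty $J\subseteq\{1,\dots,R\}$, form $\xi^J$ by erasing every entry that is $r$-bad for some $r\in J$. A term keeps its value in $\xi^J$ if $J\subseteq\mathcal G$, and vanishes otherwise. Since $\sum_{\emptyset\ne J\subseteq\mathcal G}(-1)^{|J|+1}=1$,
$$N(\xi)=\sum_{J\neq\emptyset}(-1)^{|J|+1}N(\xi^J). \tag{5}$$
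This sum has fewer than $2^R=n^{o(1)}$ terms.

*Step 3: calling the solver.* Fix $J$ and some $r\in J$, and condition on $Y^1,\dots,Y^R$. Let $\mu_e$ be the law that gives $*$ with probability $\delta$ and a draw from $N(Y^r_e,1/M)$ otherwise. The entry $\xi^J_e$ can be observed only if $|Y^r_e|\le\theta$. In that case the Gaussian density on $[-1,1]$ is at least
$$(2\pi)^{-1/2}e^{-M(\theta+1)^2/2}=n^{-o(1)}.$$
Thus the law of $\xi^J_e$ is at most $n^{o(1)}\mu_e$.

Lemma 3.1 recovers $N(\xi^J)$ from $n^{o(1)}$ arrays with conditional law $\bigotimes_e\mu_e$. Unconditionally, each of these is a sample from $N(0,\Sigma)$ with an MCAR mask of rate $\delta$. Applying the $f_j^{-1}$ preserves $N$ and gives exactly the solver's model. A union bound over the calls proves (a).

*Kendall's tau with $\delta=0$.* Only Step 3 changes. Fill each missing entry of $\xi^J$ with a draw from $N(Y_e^r,1/M)$ conditioned to lie outside $[-1,1]$. The conditioning event has probability at least $\Phi(-\sqrt M)$. Given $\epsilon\in\{\pm1\}^p$, multiply the other entries of column $j$ by $\epsilon_j$. The entries of this complete array again have laws at most $n^{o(1)}\mu_e$, so Step 3 computes its Kendall numerator.

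A comparison involving a filled entry does not depend on $\epsilon$. Every other comparison in column $j$ is multiplied by $\epsilon_j$. Hence $N^\tau_{jk}(\xi^J)$ is the coefficient of $\epsilon_j\epsilon_k$ in that numerator. For each binary digit of the column index, use the four vectors $\epsilon$ that depend only on that digit. Any two columns differ in some digit, so these $O(\log p)$ arrays give all the coefficients.

*Proof of (b).* As in Step 1, the input supplies $x$ and $b$. Put $Z=f'(x)$. We can write $Z=Y+G/\sqrt M$, where $Y$ has rows from $N(0,\Sigma'-\mathbf I/M)$ and $G$ is an independent standard Gaussian array. Sample $Y$ from its conditional law given $Z$, using two matrix products. Given $Y$, the entries $Z_e\sim N(Y_e,1/M)$ are independent.

With high probability, all $|Y_e|\le\log n$. The increasing map $z\mapsto\Phi(z/\log n)$ then gives entries with density at most
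$$\sup_z\ \sqrt M(\log n)\exp\Big(-\frac M2(z-Y_e)^2+\frac{z^2}{2\log^2n}\Big)\le 3\sqrt M\log n,$$
where we used $z^2\le2(z-Y_e)^2+2Y_e^2$. The transformed input is smooth, and (a) applies. ∎

Thus the equivalence between models concerns the problem in which the values and the mask are both supplied. Supplying the masked values can only make that problem easier, and the reduction never shows them to the solver. In particular, the hardness results below hold whether or not the solver sees them.

### 3.2 Kendall's Tau with Missing Values

Let $A,B,F,G\in\{0,1\}^{n\times p}$, and let $u(i,j),v(i,k)\in\{1,\dots,n\}$ be arbitrary *pointers*. Their *lookup product* is the $p\times p$ matrix
$$C_{jk}=\sum_{i=1}^nA_{ij}\,B_{ik}\,F_{u(i,j),k}\,G_{v(i,k),j}. \tag{6}$$
We call the columns of $F$ and $G$ *tables*. The product is *one-sided* if $G\equiv1$. If also $F\equiv1$, it is the ordinary product $A^TB$.

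We will store the pointers in the orderings of the columns. Since those orderings must be random, we first randomize the pointers, using interpolation along random lines [6].

**Lemma 3.2** *Any lookup product can be assembled, with additional work $n^{o(1)}(np+p^2)$, from $n^{o(1)}$ lookup products of the following kind. Each has $\lfloor p/2\rfloor$ values of $j$ and of $k$, $m$ summands, and binary tables of length $m'$, where $m\le m'\le n/3$. Its pointers are independent and uniform. If the original product is one-sided, so are these.*

*Proof:* Let $d=\lfloor\sqrt{\log n}\rfloor$, $h=\lfloor(n/3)^{1/d}/(2d)\rfloor$ and $m=h^d$. Then $h=e^{\Theta(\sqrt{\log n})}$ and $m\ge(n/3)(4d)^{-d}=n^{1-o(1)}$.

Split the summation range and both table ranges into blocks of length $m$. Set $A_{ij}$ or $B_{ik}$ to zero when its pointer falls outside the current block. Split the columns as well, padding with zeros where needed. This leaves $n^{o(1)}$ products with $m$ summands and tables of length $m$.

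Fix a prime $\ell\in(dh,2dh]$ and put $m'=\ell^d\le n/3$. Identify the table positions with $\{0,\dots,h-1\}^d\subset\mathbb F_\ell^d$. Extend column $k$ of $F$ to a polynomial $\tilde F_k$ of degree less than $h$ in each variable. Interpolating one variable at a time tabulates it in time $n^{1+o(1)}$.

The total degree is less than $\ell-1$, and $\sum_{t\in\mathbb F_\ell}t^a=0$ for $0\le a<\ell-1$. Therefore
$$\tilde F_k(u)=-\sum_{t\ne0}\tilde F_k(u+tw)\qquad\text{for all }u,w\in\mathbb F_\ell^d. \tag{7}$$
Substitute (7) in (6), with an independent uniform $w$ for each $(i,j)$. For each fixed $t\ne0$, the new pointers are independent and uniform. Do the same for $G$, unless the product is one-sided.

A table with values in $\{0,\dots,\ell-1\}$ is a sum of $\ell-1$ binary tables. We thus obtain $C\bmod\ell$ from at most $\ell^4$ products of the required kind. For large $n$, there are at least $d$ primes in $(dh,2dh]$. Their product exceeds $m\ge C_{jk}$, so the residues determine $C$. ∎

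For such a product, fix disjoint sets of rows $I,U,V$ of sizes $m,m',m'$. They index the summands, the positions in $F$, and the positions in $G$. All remaining rows will be masked.

**Lemma 3.3** *Let $u:I\to U$ be a uniformly random map. In time $n^{1+o(1)}$, one can generate $\lceil\log^3n\rceil$ rounds, each consisting of two columns $x,x'$ and a set of* served *rows in $I$, with these properties.*

*(i) In each round, both $x$ and $x'$ have the uniform law on $[0,1]^n$.*

*(ii) On $U\cup V$ together with the rows served in that round, $x$ and $x'$ order every pair alike, except that $x_i>x_{u(i)}$ and $x'_i<x'_{u(i)}$ for each served $i$.*

*(iii) With failure probability smaller than any power of $1/n$, every row of $I$ is served exactly once.*

*Proof:* Cut $[0,1]$ into $m'$ equal cells. In each round, draw fresh uniform values for the rows outside $I$. Call $s\in U$ *isolated* if no other row of $U\cup V$ lies in its cell. Using only these cell memberships, choose a bijection $g$ from $U$ to the cells that sends each isolated row to its own cell. For $i\in I$, draw $x_i$ uniformly in the cell $g(u(i))$. Obtain $x'$ by reflecting the cell of each isolated row about its midpoint.

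Given the rows outside $I$, the cells $g(u(i))$ are independent and uniform. Hence $x$ is uniform. The reflected cells are determined by cell memberships, and positions within cells are independent and uniform. Hence $x'$ is uniform too. This proves (i).

For each isolated $s$, take the least row $i\in u^{-1}(s)$ not yet served, if there is one, and serve it if $x_i>x_s$. Among the rows considered in (ii), a reflected cell contains only $s$ and at most one served row. This proves (ii).

Each $|u^{-1}(s)|$ is binomial with mean at most one. So all these sets have size at most $\log^2n$, except with the probability allowed in (iii). Given $u$ and the earlier rounds, a set that still has an unserved row gets one served with probability at least $\frac12(1-1/m')^{2m'}\ge\frac1{32}$. A Chernoff bound and a union bound prove (iii). ∎

**Theorem 2** *Given a Kendall solver, every one-sided lookup product can be computed in time $T^*$, w.h.p.*

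*Proof:* It suffices to treat a product from Lemma 3.2. Use $\lfloor p/2\rfloor$ *left* columns for the indices $j$ and as many *right* columns for the indices $k$. Any leftover column is uniform and masked.

Generate the left columns independently by Lemma 3.3, with pointers $u(\cdot,j)$. In a given round, left column $j$ observes all of $U$ and those served rows $i$ with $A_{ij}=1$.

In the right columns, draw independent uniform values from $[1/2,1]$ on $I$ and from $[0,1/2]$ elsewhere. Right column $k$ observes $i\in I$ if $B_{ik}=1$, and $s\in U$ if $F_{sk}=1$. In particular, $\sigma_k(i,s)=1$ for all $i\in I$ and $s\in U$.

Let $x,x'$ denote the two versions of the left columns, and $y$ the right columns. Both $(x,y)$ and $(x',y)$ are smooth inputs, so Theorem 1 computes their numerators. By Lemma 3.3(ii), only the ordered pairs $(i,u(i,j))$ and $(u(i,j),i)$ contribute to the difference. Therefore
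$$N^\tau_{jk}(x,y)-N^\tau_{jk}(x',y)=4\sum_{i\text{ served in }j}A_{ij}B_{ik}F_{u(i,j),k}.$$
By Lemma 3.3(iii), the sum over rounds is $4C_{jk}$. ∎

### 3.3 Spearman's Rho with Missing Values

For Spearman's rho, each column's mask changes the other column's ranks. This allows both lookups in (6) to be performed at once.

**Theorem 3** *Given a Spearman solver, every lookup product can be computed in time $T^*$, w.h.p.*

*Proof:* Again take a product from Lemma 3.2. Generate left columns $x,x'$ by Lemma 3.3 with pointers $u(\cdot,j)$. Generate right columns $y,y'$ by the same lemma with pointers $v(\cdot,k)$, exchanging the roles of $U$ and $V$. Fix one round on each side and use the following masks.

| | row $i\in I$ | row $s\in U$ | row $t\in V$ |
|---|---|---|---|
| left column $j$ | $A_{ij}\mathbf 1\{i\text{ served in }j\}$ | $1$ | $G_{tj}$ |
| right column $k$ | $B_{ik}\mathbf 1\{i\text{ served in }k\}$ | $F_{sk}$ | $1$ |

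All four combinations of left and right columns are smooth inputs. Let $\Delta_j$ be $\sigma_j$ under $x$ minus $\sigma_j$ under $x'$, and define $\Delta_k$ from $y,y'$ in the same way. By (3),
$$N^\rho_{jk}(x,y)-N^\rho_{jk}(x',y)-N^\rho_{jk}(x,y')+N^\rho_{jk}(x',y')=\sum_{i,s,t}\beta_i\beta_s\beta_t\,\Delta_j(i,s)\Delta_k(i,t). \tag{8}$$

On observed rows, $\Delta_j$ is supported on pairs joining $I$ to $U$, and $\Delta_k$ on pairs joining $I$ to $V$. The shared index $i$ of a nonzero term must therefore lie in $I$. Then $s=u(i,j)$, $t=v(i,k)$, and both differences equal $2$. Thus (8) equals
$$4\sum_{i\text{ served in }j\text{ and }k}A_{ij}B_{ik}F_{u(i,j),k}G_{v(i,k),j}.$$
Summing over all pairs of rounds gives $4C_{jk}$. In total we make $n^{o(1)}$ calls to the algorithm of Theorem 1. ∎

### 3.4 Plug-in CLIME Estimator

We now analyze Algorithm 1, which uses only observed values. Put
$$n_*=(1-\delta)^2n,\qquad \gamma=\sqrt{\log(np)/n_*}.$$
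Up to the logarithm, $\gamma$ is the estimation rate proved in [21]. Here $\delta\in[0,1)$ may depend on $n$ in any way.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Fix any data matrix without ties within columns, and let the mask be MCAR. If $\gamma\le c$ and $1\le K\le1/\gamma$, then with probability at least $1-1/(np)$,*
$$\max_{j\ne k}|\tilde\rho_{jk}-\hat\rho_{jk}|\le C\gamma/K. \tag{9}$$

*Proof:* Fix $j\ne k$. For a row $i$ observed in column $j$, let
$$e_i=\sum_{s:\ b_{sj}=1,\ x_{sj}\le x_{ij}}(b_{sk}-q).$$
If $\beta_i=1$, then $r^j_i=a_{ij}+e_i$. If $i$ lies in bin $l$, then $e_i=E^l_{jk}+\varepsilon_i$, where $\varepsilon_i$ is the part of the sum coming from that bin. Define $e'_i$ and $\varepsilon'_i$ by exchanging $j$ and $k$. Expanding the product of ranks gives
$$W_{jk}-\tilde W_{jk}=\sum_i\beta_ie_ie'_i+\sum_i\beta_ia_{ik}\varepsilon_i+\sum_i\beta_ia_{ij}\varepsilon'_i. \tag{10}$$

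Let $w_i=q^2\#\{s:x_{sk}\le x_{ik}\}$. This number is nonrandom and at most $n_*$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2np)$ the following hold for all pairs, all bins, and all rows with $\beta_i=1$:
$$n_j\le2qn,\qquad n_*/2\le n_{jk}\le2n_*,\qquad P^l_{jk}\le C_1n_*/K,$$
$$|e_i|,\ |\varepsilon_i|,\ |a_{ik}-w_i|\le C_1\gamma n_*.$$
The bound on $P^l_{jk}$ uses $n_*/K\ge\gamma n_*\ge\log(np)$.

On this event, the first sum in (10) is $O(\gamma^2n_*^3)$. In the second sum, replace $a_{ik}$ by $w_i$ and remove the summand $s=i$ from $\varepsilon_i$. These changes cost $O(\gamma^2n_*^3+n_*^2)=O(\gamma^2n_*^3)$. What remains is
$$\sum_{s:\,b_{sj}=1}(b_{sk}-q)\,c_s,\qquad\text{where}\quad c_s=\sum_{i\text{ above }s\text{ in its bin}}b_{ik}w_i. \tag{11}$$

Condition on the mask of column $j$, with $n_j\le 2qn$, and reveal the $b_{sk}$ in decreasing order of $x_{sj}$. Then $c_s$ is predictable. Truncate it at $\bar c=C_1n_*^2/K$, which changes nothing on the event above. Now (11) is a martingale with increments bounded by $\bar c$ and total conditional variance at most $qn_j\bar c^{\,2}\le2n_*\bar c^{\,2}$.

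Freedman's inequality [13] bounds the probability that its absolute value exceeds $t\bar c$ by $2\exp(-t^2/(4n_*+2t/3))$. Take $t$ to be a large constant times $\gamma n_*$. Then (11) is $O(\gamma n_*^3/K)$ for all pairs, outside an additional event of probability at most $1/(2np)$.

The third sum in (10) is symmetric to the second. Finally, $n_{jk}^3-n_{jk}\ge n_*^3/16$, so (2) gives an error of $O(\gamma^2+\gamma/K)=O(\gamma/K)$. ∎

Let $\hat S$ be the Spearman-based matrix of DoPinG and $\Omega=\Sigma^{-1}$. For any input matrix $S$, the CLIME estimate satisfies $|\hat\Omega-\Omega|_\infty\le4\|\Omega\|_{L_1}\lambda_n$ whenever $\lambda_n\ge\|\Omega\|_{L_1}|S-\Sigma|_\infty$ (see [9] and Theorem 3 of [21]). By (9), $|\tilde S-\hat S|_\infty=O(\gamma/K)$. The guarantee for DoPinG therefore holds for Algorithm 1 after increasing $\lambda_n$ by $O(\|\Omega\|_{L_1}\gamma/K)$.

## 4 Consequences

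Theorems 2 and 3 turn an algorithm for one statistical model into worst-case algorithms on the same machine.

**Corollary 5** *Given either a Kendall or a Spearman solver, the following can be done w.h.p.*

*(a) For $p\le n$, evaluate any cubic form $\sum_{i\le n,\,j\le p}A_{ij}\,y_iy_jy_{u(i,j)}$ with binary coefficients at any $p$ points of $\{0,1\}^n$, in time $T^*$.*

*(b) In any graph with $n$ vertices and maximum degree $p$, count the edges inside each of $p$ given vertex sets, in time $T^*$.*

*(c) For $p=n$ and $r=\lfloor n/5\rfloor$, count the four-term arithmetic progressions in any subset of $\{0,\dots,r^2-1\}$, in time $nT^*$.*

*Given a Spearman solver, one can also do the following.*

*(d) For $n=p^2$, count the tetrahedra in any 3-uniform hypergraph on $p$ vertices, in time $T^*$.*

*Proof:* For (a), let column $k$ of both $B$ and $F$ be the $k$th point $y^k$. The required value is $\sum_jy^k_jC_{jk}$.

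For (b), let these columns be the indicators of the sets. Let $u(i,j)$ be the $j$th neighbor of $i$, and let $A_{ij}$ indicate that this neighbor exists. The count is $\frac12\sum_jC_{jk}$.

For (c), we use a tiling in the spirit of [11]. Write the first two terms uniquely as $a=a_0+i+2rk$ and $a'=j+rk$, where $0\le i,j,k<r$ and $a_0$ is one of $3r$ multiples of $r$. The other two terms are $2j-i-a_0$ and $(3j-2i)-rk-2a_0$. For fixed $a_0$, membership of the first, third and fourth terms is encoded by $B_{ik}$, $A_{ij}$ and $F_{u(i,j),k}$. The pointer $3j-2i$ takes fewer than $5r\le n$ values. Sum $C_{jk}$ over all $a_0$ and all $(j,k)$ for which $a'$ is in the set, then remove the constant progressions and divide by two.

For (d), let $H$ be the indicator of the hyperedges, and index the rows by pairs $i=(a,a')$. Set $A_{ij}=H(a,a',j)$ and $B_{ik}=H(a,a',k)$. Take pointers $u(i,j)=(a,j)$ and $v(i,k)=(a',k)$, with tables $F_{(a,j),k}=H(a,j,k)$ and $G_{(a',k),j}=H(a',j,k)$. Then $\sum_{j,k}C_{jk}$ is 24 times the number of tetrahedra. ∎

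Direct evaluation in (a) and (b) costs $np^2$, the same as the pair-by-pair computation of DoPinG. We know of no polynomial improvement for (a), or for (b) when $p\le n^{1/3}$. The recent thin matrix product algorithm [3] measures its saving against $n^2$, which is far larger than $np^2$ in its range $p\le n^{0.12}$. Unless these problems admit a polynomial improvement, the pair-by-pair method has the optimal exponent under every model considered here, in the corresponding range of $p$.

Parts (c) and (d) show what complete-data speed, $T=n^{o(1)}T_{\rm mm}$, would imply. The matrix multiplication exponent satisfies $\omega<2.372$ [1]. Four-term progressions in an interval of length $L$ could then be counted in time $O(L^{1.686})$, and tetrahedra in time $O(p^{3.372})$. Max-3-SAT on $v$ variables reduces to polynomially many tetrahedron instances with $O(2^{v/4})$ vertices [16]. It could therefore be solved in time $O(2^{0.843v})$, compared with $O(2^{0.9601v})$ in [23]. The bound $\omega\le9/4$ announced in [19] would lower these exponents further.

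## 5 Conclusions

Pairwise deletion changes the Spearman matrix from an ordinary matrix product into a problem at least as hard as a general lookup product. This happens on typical samples from every non-paranormal distribution with bounded precision matrix, even when the missing rate is only $n^{-o(1)}$. Kendall's tau is at least as hard as a one-sided lookup product, with or without missing values. The statistical guarantees of DoPinG do not require paying this cost, since a slowly growing number of matrix products reproduces its Spearman matrix up to an error of smaller order than $\gamma$.

It remains open whether lookup products can be computed in time $np^{2-\epsilon}$ for $p\le n$, and whether worst-case orderings are harder than random ones.
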